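# Regularized stochastic BFGS methods without strong convexity: the optimal rate and a sharp trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic quasi-Newton (SQN) methods for smooth convex problems with gradient noise of bounded variance. Yousefian, Nedić and Shanbhag obtained the rate $O(k^{-1/5})$ for their cyclic regularized BFGS method, and later variants reach $O(k^{-1/3+\epsilon})$. Under the same assumptions on the problem, we reach the optimal exponent $1/2$. For the unmodified method, we show that if the BFGS term has relative weight $k^{-t}$ with $0<t\le1/4$, then the best attainable exponent is exactly $(1+2t)/3$. With the tuning that attains it, the iterates converge almost surely to the least-norm solution. We then remove this trade-off by letting the center of the regularization move. For any constant weight, however large, the last iterate of the resulting method has expected error $O(N^{-1/2})$ after $N$ samples, and $o(N^{-1/2})$ on every fixed problem.

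## I. Introduction

We consider the problem
$$\min_{x\in\mathbb R^n} f(x):=\mathsf E[F(x,\xi)],\tag{1}$$
where $F(\cdot,\xi)$ is convex and $f$ is smooth but need not be strongly convex. Logistic regression is a standard example. When only samples of $\xi$ are available, the classical approach is stochastic approximation (SA), which moves along sampled gradients and attains an error of order $k^{-1/2}$ after $k$ samples [4], [5]. SQN methods multiply the sampled gradient by a matrix built from gradient differences [6]–[8]. Most of their rate theory for convex problems assumes strong convexity.

**Motivation:** Yousefian, Nedić and Shanbhag [1] removed this assumption with their cyclic regularized method (CR-SQN). Their main theorem states that $f(x_k)\to f^*$ almost surely and that $\mathsf E[f(x_k)]-f^*=O(k^{-1/5})$. They later obtained $O(k^{-1/3+\epsilon})$ for a limited-memory variant [2]. The variable sample-size scheme of [3] has the same exponent when samples are counted. We know of no better published rate for a stochastic BFGS recursion in this setting. The recent analyses [9], [10] require exact gradients.

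The exponent $1/2$ is known for monotone adaptive metrics [11] and for extragradient-type second-order schemes [12]. The usual proofs track the distance to a solution in a fixed or monotonically changing metric. They do not apply to a BFGS matrix, which may change by a constant factor at every update.

**Contributions:** CR-SQN uses the matrix $B_k^{-1}+\delta_k\mathbf I$, where $B_k\succeq\rho\mu_k\mathbf I$ is a regularized BFGS matrix. The number $\theta_k=1/(\rho\mu_k\delta_k)$ bounds the size of the BFGS term relative to the identity term. We call it the *weight*. The rate in [1] uses $\theta_k\asymp k^{1/5}$.

1. For $\theta_k\asymp k^{-t}$ with $0<t\le1/4$, we show that CR-SQN can be tuned to have error $O(k^{-(1+2t)/3}\ln k)$. Its iterates then converge almost surely to the least-norm solution (Theorems 1 and 2).
2. We show that this exponent is sharp for the actual BFGS matrices (Theorem 4). The matrix becomes correlated with the iterate and turns zero-mean noise into a systematic drift.
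3. We remove the effect of this drift by moving the center of the regularization, at the cost of one extra vector. The weight may then be any constant. The error of the last iterate is $O(N^{-1/2})$, with a constant independent of the dimension, and it is $o(N^{-1/2})$ on every fixed problem (Theorem 3).

The asymptotic rates require no knowledge of the constants of the problem.

Several tools come from earlier work. The moving center is a single-loop stochastic form of the hybrid proximal extragradient step [13], and it is related to error feedback [14]. Lemma 3 adapts the last-iterate argument of [15], [16]. Linearly decaying stepsizes are used for SA and subgradient methods in [17], [18], and the Moreau envelope appears in the last-iterate analyses [19], [20]. Least-norm convergence of regularized SA without a matrix is studied in [21].

Section II states the two algorithms, Section III proves the upper bounds, Section IV proves the lower bounds, and Section V concludes.

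**Notation:** The Euclidean and spectral norms are both written $\|\cdot\|$. The solution set is $X^*$ and the optimal value is $f^*$. We put $a_\pm=\max\{\pm a,0\}$. We write $a_k\asymp b_k$ if the ratio stays between two positive constants, and $o_P(1)$ for a term that tends to zero in probability. The letters $C$ and $c_0$ denote positive constants that may change from line to line.

## II. Outline of the algorithms

Our assumptions on the problem are those of [1].

**Assumption 1.** (a) $F(\cdot,\xi)$ is convex and differentiable for every $\xi$. (b) $\nabla f$ is Lipschitz continuous with constant $L$. (c) $X^*$ is nonempty.

**Assumption 2.** (a) The samples $\xi_k$ are i.i.d. (b) For all $x$, we have $\mathsf E[\nabla F(x,\xi)]=\nabla f(x)$ and $\mathsf E\|\nabla F(x,\xi)-\nabla f(x)\|^2\le\nu^2$.

Fix $x_0$, a number $\rho\in(0,1)$, and positive sequences $\gamma_k,\delta_k,\mu_k$ with $\mu_k$ nonincreasing. With $g_k=\nabla F(x_k,\xi_k)$, the method of [1] is
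$$x_{k+1}=x_k-\gamma_k(B_k^{-1}+\delta_k\mathbf I)(g_k+\mu_kx_k).\tag{CR-SQN}$$
The initial matrix $B_0\succeq\rho\mu_0\mathbf I$ is symmetric. Put
$$s_k=x_{k+1}-x_k,\qquad y_k=\nabla F(x_{k+1},\xi_k)-g_k+(1-\rho)\mu_ks_k.$$
If $k$ is even and $s_k\ne0$, then
$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{s_k^Ty_k}+\rho\mu_k\mathbf I.\tag{2}$$
Otherwise $B_{k+1}=B_k$. In [1], $\mu_k$ decreases only after odd iterations. We allow this but do not need it.

Our moving-center method keeps $\mu_k\equiv\mu$ and $\delta_k\equiv\delta$ fixed and uses the same rule (2). It starts from $z_0=x_0$ and sets
$$\begin{aligned}x_{k+1}&=x_k-\gamma_k(B_k^{-1}+\delta\mathbf I)\big(g_k+\mu(x_k-z_k)\big),\\ z_{k+1}&=z_k-\gamma_k\delta\,g_k.\end{aligned}\tag{MC-SQN}$$
Both methods draw one sample per iteration and evaluate the same number of gradients.

**Lemma 1** (cf. [1, Lemma 1]). Under Assumption 1(a), $B_k\succeq\rho\mu_k\mathbf I$ for all $k$. Whenever (2) is applied, $B_{k+1}s_k=y_k+\rho\mu_ks_k$.

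*Proof.* Convexity gives $s_k^Ty_k\ge(1-\rho)\mu_k\|s_k\|^2>0$. The first two terms of (2) together have the quadratic form
$$\omega\mapsto\min_{\tau\in\mathbb R}(\omega+\tau s_k)^TB_k(\omega+\tau s_k)\ge0.\tag{3}$$
The first claim follows by induction, since $\mu_k$ is nonincreasing. For the second, multiply (2) by $s_k$. ∎

We use the normalized quantities
$$h_k=\gamma_k\delta_k,\quad \theta_k=\frac1{\rho\mu_k\delta_k},\quad Z_k=\rho\mu_kB_k^{-1},\quad M_k=\mathbf I+\theta_kZ_k.$$
Thus $\gamma_k(B_k^{-1}+\delta_k\mathbf I)=h_kM_k$ and $0\preceq Z_k\preceq\mathbf I$. Choosing $(h_k,\theta_k,\mu_k)$ is equivalent to choosing $(\gamma_k,\delta_k,\mu_k)$. In MC-SQN, $\theta_k\equiv\theta$.

## III. Convergence analysis

Let $\mathcal F_k$ be generated by $\xi_0,\dots,\xi_{k-1}$. Put $w_k=g_k-\nabla f(x_k)$ and $\bar L=L+2\mu_0$. This section uses only that $Z_k$ is symmetric, $\mathcal F_k$-measurable, and between $0$ and $\mathbf I$. It therefore also covers limited-memory matrices with the same bounds. All iterates have finite second moments, by induction.

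**Definition 1.** For CR-SQN, set $z_k=x_k$ and
$$\phi_k(u)=f(u)+\tfrac{\mu_k}2\|u\|^2,\qquad P_k=\phi_k(x_k),\qquad r_k=\nabla\phi_k(x_k).$$
For MC-SQN, set
$$\phi_k(u)=\min_x\{f(x)+\tfrac\mu2\|x-u\|^2\},$$
$$P_k=f(x_k)+\tfrac\mu2\|x_k-z_k\|^2,\qquad r_k=\nabla f(x_k)+\mu(x_k-z_k).$$
In both cases, put $D_k=P_k-f^*$ and, for a given $\Lambda>0$,
$$V_k(u)=\tfrac12\|z_k-u\|^2+\Lambda D_k.$$

For both methods,
$$f(x_k)\le P_k,\qquad \phi_k(z_k)\le P_k,\qquad f^*\le\phi_{k+1}\le\phi_k.\tag{4}$$
Moreover, $\|r_k\|^2$ and $\|\nabla f(x_k)\|^2$ are at most $2\bar LD_k$. Indeed, each vector is the gradient of an $\bar L$-smooth function that is bounded below by $f^*$ and has value at most $P_k$ at $x_k$.

The next lemma shows that both methods satisfy the basic inequality of SA once a multiple of $D_k$ is added to the squared distance.

**Lemma 2** [A recursive bound]. Let Assumption 1 hold, and consider either of the following cases.

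(a) CR-SQN with $\theta_k\le1$, $h_k\bar L\le1/8$, $\Lambda\ge2\theta_k^2/\mu_k+8h_k$ and $Q=4(1+\Lambda\bar L)$.

(b) MC-SQN with $h_k\bar L(1+\theta)^2\le1/4$, $\Lambda=2/\mu$ and $Q=1+4\bar L(1+\theta)^2/\mu$.

Then, for every $u$,
$$V_{k+1}(u)\le V_k(u)-h_k\big(P_k-\phi_k(u)\big)-h_kb_k^Tw_k+Qh_k^2\|w_k\|^2.\tag{5}$$
The vector $b_k$ is determined by $\mathcal F_k$ and $u$. It satisfies $\|b_k\|^2\le C(1+\Lambda)V_k(u)$, where $C$ depends only on $\bar L$ and, in case (b), on $\theta$. In case (a), one may also subtract $\frac14h_k\mu_k\|x_k-u\|^2$ from the right side of (5).

*Proof.* We drop the index $k$.

(a) We have $s=-hM(r+w)$ and $\|s\|^2\le8h^2(\|r\|^2+\|w\|^2)$. Smoothness, $M\succeq\mathbf I$ and $h\bar L\le1/8$ give
$$P_{k+1}\le\phi_k(x_{k+1})\le P-\tfrac h2\|r\|^2-hr^TMw+4\bar Lh^2\|w\|^2.\tag{6}$$
Strong convexity of $\phi_k$ and Young's inequality give
$$\begin{aligned}(x-u)^TMr&\ge P-\phi_k(u)+\tfrac\mu2\|x-u\|^2-\theta\|r\|\|x-u\|\\&\ge P-\phi_k(u)+\tfrac\mu4\|x-u\|^2-\tfrac{\theta^2}{\mu}\|r\|^2.\end{aligned}$$
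Therefore
$$\begin{aligned}\tfrac12\|x_{k+1}-u\|^2\le{}&\big(\tfrac12-\tfrac{h\mu}4\big)\|x-u\|^2-h(P-\phi_k(u))+h\big(\tfrac{\theta^2}\mu+4h\big)\|r\|^2\\&-h(x-u)^TMw+4h^2\|w\|^2.\end{aligned}$$
Add $\Lambda$ times (6). The coefficient of $\|r\|^2$ becomes nonpositive, and the claim follows with $b=M(x-u+\Lambda r)$.

(b) Put $G=\nabla f(x)$. The function $(x,z)\mapsto f(x)+\frac\mu2\|x-z\|^2$ is $\bar L$-smooth and has gradient $(r,G-r)$. The step in $(x,z)$ is $-h(M(r+w),G+w)$, whose squared norm is at most
$$2h^2(1+\theta)^2(\|r\|^2+\|G\|^2+2\|w\|^2).$$
Since $r^TMr+(G-r)^TG\ge\frac12(\|r\|^2+\|G\|^2)$, we obtain
$$P_{k+1}\le P-\tfrac h4(\|r\|^2+\|G\|^2)-h(Mr+G-r)^Tw+2\bar L(1+\theta)^2h^2\|w\|^2.\tag{7}$$

Replacing $f$ by its linearization at $x$ in the definition of $\phi_k$ gives $\phi_k(u)\ge f(x)+G^T(u-x)-\|G\|^2/(2\mu)$. Hence
$$P-\phi_k(u)\le G^T(x-u)+\frac{\|G\|^2}{2\mu}+\frac\mu2\|x-z\|^2=G^T(z-u)+\frac{\|r\|^2}{2\mu}.$$
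It follows that
$$\begin{aligned}\tfrac12\|z_{k+1}-u\|^2\le{}&\tfrac12\|z-u\|^2-h(P-\phi_k(u))+\tfrac h{2\mu}\|r\|^2\\&-h(z-u)^Tw+h^2(\|G\|^2+\|w\|^2).\end{aligned}$$
Add $2/\mu$ times (7) and use $h\le1/(2\mu)$. This gives (5) with $b=z-u+\Lambda(Mr+G-r)$.

In both cases, the bound on $b$ follows from the gradient bounds stated after (4). ∎

We next convert (5) into a bound on the last iterate.

**Lemma 3** [Last iterate]. Let Assumptions 1 and 2 hold. Suppose that Lemma 2 applies for $K\le k<N$ with fixed $\Lambda$ and $Q$, and that $h_k$ is nonincreasing. Put $S_j=\Lambda+\sum_{i=j}^{N-1}h_i$. For every square-integrable $\mathcal F_K$-measurable $u$,
$$\mathsf E[D_N]\le\frac{\mathsf E[V_K(u)]}{S_K}+\mathsf E[\phi_K(u)]-f^*+2Q\nu^2\sum_{j=K}^{N-1}\frac{h_j^2}{S_{j+1}}.\tag{8}$$

*Proof.* Define $A_j$ by $S_jA_j=\Lambda\mathsf E[D_N]+\sum_{i=j}^{N-1}h_i\mathsf E[D_i]$. For $\mathcal F_j$-measurable $u$, summing (5) in expectation and using (4) gives
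$$S_jA_j\le\mathsf E[V_j(u)]+(S_j-\Lambda)\big(\mathsf E[\phi_j(u)]-f^*\big)+Q\nu^2\sum_{i=j}^{N-1}h_i^2.\tag{9}$$
Take $u=z_j$. Then $V_j(u)=\Lambda D_j$ and $\phi_j(u)\le P_j$, so $A_j\le\mathsf E[D_j]+Q\nu^2h_j$. Consequently,
$$S_{j+1}(A_{j+1}-A_j)=h_j(A_j-\mathsf E[D_j])\le Q\nu^2h_j^2.$$
Divide by $S_{j+1}$, sum over $j$, and note that $A_N=\mathsf E[D_N]$. Finally, bound $A_K$ by (9), using $S_K\ge S_{j+1}$. ∎

We first consider sequences that do not depend on a horizon.

**Assumption 3** [Tuning sequences]. For some $\eta>0$,
$$h_k=\frac{\eta}{(k+2)^{1-\alpha}\ln(k+2)}.$$
For CR-SQN, $0<t\le1/4$, $\alpha=(1+2t)/3$, $\mu_k\asymp k^{-\alpha}$ and $\theta_k\asymp k^{-t}$. For MC-SQN, $\alpha=1/2$ and $\mu,\theta>0$ are arbitrary.

For example, $t=1/4$ corresponds to $\mu_k\asymp k^{-1/2}$, $\delta_k\asymp k^{3/4}$ and $\gamma_k\asymp k^{-5/4}/\ln k$. Our tunings of CR-SQN lie outside the range $\delta_k\mu_{k-1}\le1$ considered in [1].

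We use two standard facts.

- **(F1)** If $a_{k+1}\le(1-\tau_k)a_k+o(\tau_k)$, where $\tau_k\in[0,1]$ and $\sum\tau_k=\infty$, then $\limsup a_k\le0$.
- **(F2)** [22] Let $X_k,Y_k\ge0$ be adapted, and suppose that $\mathsf E[X_{k+1}\mid\mathcal F_k]\le X_k-Y_k+c_k$ for summable constants $c_k\ge0$. Then, almost surely, $X_k$ converges and $\sum Y_k<\infty$.

**Theorem 1** [Almost sure convergence of the iterates]. Let Assumptions 1–3 hold. The iterates of CR-SQN converge almost surely to the least-norm solution of (1). The iterates of MC-SQN converge almost surely to a point of $X^*$.

*Proof.* Consider CR-SQN, and let $x^*$ be the least-norm solution. Put $\Lambda_k=\Lambda_0(k+1)^{\alpha-2t}$, and note that $\alpha-2t=1-2\alpha\ge0$. Choose $\Lambda_0\ge1$ so that $\Lambda_k\ge2\theta_k^2/\mu_k+8h_k$ for all $k$. With $\tau_k=h_k\mu_k/2$, we have
$$\Lambda_{k+1}-\Lambda_k=o(h_k),\quad\Lambda_k\mu_k\to0,\quad\tau_k\asymp\frac1{k\ln k},\quad\Lambda_kh_k^2\asymp\frac1{k\ln^2k}.\tag{10}$$
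Let $W_k=\frac12\|x_k-x^*\|^2+\Lambda_kD_k$. For large $k$, Lemma 2(a) with $\Lambda=\Lambda_{k+1}$ gives
$$W_{k+1}\le(1-\tau_k)W_k-(1-o(1))h_kD_k+\tau_k\|x^*\|^2+\zeta_k.$$
Here the $o(1)$ term is deterministic, and
$$\zeta_k=-h_kb_k^Tw_k+4(1+\Lambda_{k+1}\bar L)h_k^2\|w_k\|^2.$$

The minimizer $x_k^*$ of $\phi_k$ satisfies $\|x_k^*\|\le\|x^*\|$ and $f(x_k^*)\to f^*$. Hence $x_k^*\to x^*$. Since $D_k\ge\mu_k\|x_k^*\|^2/2$, we conclude that
$$W_{k+1}\le(1-\tau_k)W_k+o(\tau_k)+\zeta_k.\tag{11}$$
By (10), $\mathsf E[\zeta_k]=o(\tau_k)$, so (F1) gives $\mathsf E[W_k]\to0$.

Since $\|b_k\|^2\le C\Lambda_kW_k$ and $\sum\Lambda_kh_k^2<\infty$, the martingale $\sum h_kb_k^Tw_k$ is bounded in $L^2$. The other part of $\zeta_k$ is nonnegative and has summable expectations. Thus, almost surely, $T_k=\sum_{i\ge k}\zeta_i$ exists and tends to zero. By (11), (F1) applies pathwise to $W_k+T_k$. Therefore $W_k\to0$ almost surely.

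Now consider MC-SQN. Here $\phi_k=f^*$ on $X^*$ and $\sum h_k^2<\infty$. By (5) and (F2), almost surely $\sum h_kD_k<\infty$ and $V_k(u)$ converges for all $u$ in a countable dense subset of $X^*$. Then $z_k$ is bounded, and $V_k(u)$ converges for every $u\in X^*$.

Since $\sum h_k=\infty$, there is a subsequence along which $D_k\to0$ and $z_k\to\bar z$. Along it, $x_k\to\bar z$ and $f(x_k)\to f^*$, so $\bar z\in X^*$. The limit of $V_k(\bar z)$ is therefore zero, which gives $x_k\to\bar z$ along the whole sequence. ∎

**Theorem 2** [Convergence in mean]. Under Assumptions 1–3,
$$\mathsf E[f(x_k)]-f^*=O(k^{-\alpha}\ln k),$$
where $\alpha=(1+2t)/3$ for CR-SQN and $\alpha=1/2$ for MC-SQN.

*Proof.* For large $N$, apply Lemma 3 with $K=\lceil N/2\rceil$ and $u=x^*$, the least-norm solution. For CR-SQN take $\Lambda=\Lambda_N$, so that $\mathsf E[V_K(x^*)]\le C\,\mathsf E[W_K]=O(1)$. For MC-SQN, $\mathsf E[V_K(x^*)]=O(1)$ follows from (5) and $\sum h_k^2<\infty$.

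In both cases,
$$S_K\ge\frac{c_0N^\alpha}{\ln N},\qquad \phi_K(x^*)-f^*=O(N^{-\alpha}),\qquad Q=O(N^{1-2\alpha}).$$
Since $S_{j+1}\ge(N-j)h_N$, the last term of (8) is $O(Qh_N\ln N)=O(N^{-\alpha})$. ∎

The logarithm disappears if the stepsize decreases linearly to zero. The error then even falls below the minimax order on each fixed problem.

**Theorem 3** [Optimal rate of convergence]. Let Assumptions 1 and 2 hold. Fix $\eta>0$, put $R=\operatorname{dist}(x_0,X^*)$, and run $N$ iterations with
$$h_k=\eta(N-k)N^{-3/2}.$$

(a) For MC-SQN with any $\mu,\theta>0$ and $\sqrt N\ge4\eta\bar L(1+\theta)^2$,
$$\mathsf E[f(x_N)]-f^*\le\frac1{\sqrt N}\left[\Big(1+\frac{2L}\mu\Big)\frac{R^2}\eta+4\eta Q\nu^2\right],$$
where $Q=1+4\bar L(1+\theta)^2/\mu$.

(b) For every fixed problem and fixed $\eta,\mu,\theta$, MC-SQN satisfies
$$\lim_{N\to\infty}\sqrt N\,\big(\mathsf E[f(x_N)]-f^*\big)=0.$$

(c) CR-SQN with $\theta_k^2\le\mu_k\le N^{-1/2}$ satisfies $\mathsf E[f(x_N)]-f^*=O(N^{-1/2})$.

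*Proof.* Let $x^*$ be the solution nearest to $x_0$.

(a) Since $\Lambda\ge h_j$, we have $S_j\ge S_{j+1}\ge\frac\eta2(N-j)^2N^{-3/2}$. Hence
$$h_j^2/S_{j+1}\le2\eta N^{-3/2}.\tag{12}$$
Apply (8) with $K=0$ and $u=x^*$, using $S_0\ge\eta\sqrt N/2$ and $2V_0(x^*)\le(1+2L/\mu)R^2$.

(c) For large $N$, the same argument applies with $\Lambda=3$. The additional term is $\phi_0(x^*)-f^*\le\|x^*\|^2/(2\sqrt N)$.

(b) Fix $\epsilon\in(0,1/2)$ and put $K=N-\lceil\epsilon N\rceil$. Apply (8) and (12) with $u$ the projection of $z_K$ onto $X^*$. This gives
$$\sqrt N\,\mathsf E[D_N]\le\frac{\mathsf E[\operatorname{dist}(z_K,X^*)^2]+2\Lambda\mathsf E[D_K]}{\eta\epsilon^2}+4\eta Q\nu^2\Big(\epsilon+\frac1N\Big).\tag{13}$$
As $\epsilon$ is arbitrary, it suffices to show that the numerator tends to zero.

The first $K$ stepsizes lie in $[\epsilon\eta/\sqrt N,\eta/\sqrt N]$. Lemma 3, applied from iteration $0$ to iteration $K$, therefore gives $\mathsf E[D_K]=O(N^{-1/2}\ln N)$. Write $V_k=V_k(x^*)$. By (5),
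$$\mathsf E[V_k]\le V_0+Q\nu^2\eta^2\qquad(k\le N).\tag{14}$$
Thus $z_K$ is bounded in probability, while $x_K-z_K\to0$ and $f(x_K)\to f^*$ in probability. By compactness, $\operatorname{dist}(z_K,X^*)\to0$ in probability. It remains to control the tails of $V_K$.

We first bound the noise on a compact set $\mathcal K$. Take a cube containing the unit neighborhood of $\mathcal K$, with vertices $v_i$. For $x\in\mathcal K$, monotonicity of $\nabla F(\cdot,\xi)$ gives
$$\|\nabla F(x,\xi)\|\le\max_i\nabla F(x,\xi)^T(v_i-x)\le C\max_i\|\nabla F(v_i,\xi)\|.$$
Hence there is a square-integrable function $\Xi_{\mathcal K}$ such that $\|w_k\|\le\Xi_{\mathcal K}(\xi_k)$ whenever $x_k\in\mathcal K$.

Next, define
$$Y_k=\Big(\sqrt{V_k}-\frac{h_kb_k^Tw_k}{2\sqrt{V_k}},\ \sqrt Q\,h_kw_k\Big)\in\mathbb R^{1+n},$$
where the fraction is zero if $V_k=0$. By Lemma 2, $V_{k+1}\le\|Y_k\|^2$. Moreover, $Y_k$ differs from its conditional mean $(\sqrt{V_k},0)$ by at most $C_1h_k\|w_k\|$, for a constant $C_1$.

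Fix $A>\sqrt{V_0}$ and put $\Gamma_k=(\sqrt{V_k}-A)_+^2$. The function $Y\mapsto(\|Y\|-A)_+^2$ is the squared distance to a ball, so its gradient is $2$-Lipschitz. Therefore
$$\mathsf E[\Gamma_{k+1}\mid\mathcal F_k]\le\Gamma_k+C_1^2h_k^2\nu^2.$$
On the event $\{\sqrt{V_k}\le A/2\}$ we use instead
$$\Gamma_{k+1}\le C_1^2h_k^2\|w_k\|^2\,\mathbf 1\{C_1h_k\|w_k\|>A/2\}.$$
On this event, $x_k$ lies in a compact set that depends on $A$ but not on $k$ or $N$. Since $h_k\le\eta/\sqrt N$, the bound by $\Xi_{\mathcal K}$ shows that the conditional mean of the right side is $h_k^2\,o(1)$, uniformly in $k$.

The complementary event has probability at most $C/A^2$, by (14). Summing over $k$ and using $\sum h_k^2\le\eta^2$, we obtain
$$\limsup_{N\to\infty}\mathsf E[\Gamma_K]\le C/A^2,$$
with $C$ independent of $A$.

Finally, $\operatorname{dist}(z_K,X^*)^2\le2V_K$. This is at most $8A^2$ when $V_K\le4A^2$, and at most $8\Gamma_K$ otherwise. Bounded convergence gives $\limsup_N\mathsf E[\operatorname{dist}(z_K,X^*)^2]\le C/A^2$. Letting $A\to\infty$ completes the proof. ∎

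**Remark 1** [Unknown horizon]. Run MC-SQN from $x_0$ with $N=1,2,4,\dots$, and report the final point of the last completed run. By Theorem 3(b), the expected error after $k$ samples in total is $o(k^{-1/2})$. The expected errors of the runs are summable, so the reported values also converge to $f^*$ almost surely.

## IV. Lower bounds

The order in Theorem 3(a) cannot be improved uniformly over problems, even by a method that sees the samples themselves. This is classical [23], and we recall the argument. Let $F(x,\xi)=\lambda x^2/2-\xi x$ with $\xi\sim\mathcal N(\pm\lambda R,\nu^2)$ and $\lambda=\nu/(2R\sqrt N)\le L$. By Pinsker's inequality, the two laws of $N$ samples are within total variation distance $1/2$. On one of the two problems, any method therefore misses the sign of the solution $\pm R$ with probability at least $1/4$. Its expected error is then at least $\nu R/(16\sqrt N)$.

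We now show that the smaller exponents of CR-SQN in Theorem 2 are also sharp. Say that a positive sequence $a_k$ *has exponent* $a$ if $a_k=k^{-a+o(1)}$, $a_{k+1}/a_k\to1$, and $a_j\asymp a_k$ uniformly for $k\le j\le2k$. This includes powers of $k$ with logarithmic factors.

**Theorem 4** [Sharpness for CR-SQN]. Let $0<t\le1/4$, $\alpha=(1+2t)/3$ and $x_0=0$. Suppose that $\theta_k$ has exponent $t$, and that $h_k$ and $\mu_k$ have arbitrary exponents $a>0$ and $c>0$. For every $q>\alpha$, there is a problem with $n\le2$ satisfying Assumptions 1 and 2 on which CR-SQN, with the matrices (2), has
$$\limsup_{k\to\infty}k^q\big(\mathsf E[f(x_k)]-f^*\big)=\infty.$$
The sample gradients of this problem are bounded and Lipschitz continuous.

*Proof.* Choose $p>2$ with $\alpha p/(p-2)<q$. For $m\ge2$, let $\psi_m$ be the even function with $\psi_m(0)=0$ and $\psi_m'(\tau)=\min\{\tau,1\}^{m-1}$ for $\tau\ge0$.

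**Case 1: $a\ge1-\alpha$ or $c\le\alpha$.** Here the steps are too short or the regularization is too strong. Take $n=1$ and $F=f=\psi_p(x+R)$.

Choose $k_0$ so that $\theta_k,\mu_k\le1$ and $h_k\le1/4$ for $k\ge k_0$. Since $|f'|\le1$, we have $|x_{k_0}|\le R_0$ for some $R_0$ independent of $R$. Put $R=R_0+2$ and $\tau_k=\min\{x_k+R,1\}$, so that $\tau_{k_0}=1$. For $k\ge k_0$ with $\tau_k>0$,
$$x_{k+1}+R\ge\tau_k+h_kM_k(\mu_k-\tau_k^{p-1}),\qquad1\le M_k\le2.$$
Thus $\tau_{k+1}\ge\tau_k-2h_k\tau_k^{p-1}\ge\tau_k/2$. Also, $\tau_{k+1}\ge\tau_k$ whenever $\tau_k^{p-1}\le\mu_k$. By induction,
$$\tau_k\ge\tfrac12\mu_k^{1/(p-1)},\qquad\tau_k^{2-p}\le1+C\sum_{i<k}h_i.$$
Under either hypothesis of this case, $f(x_k)\ge\tau_k^p/p\ge k^{-\alpha p/(p-2)-o(1)}$. Since $f^*=0$, the claim follows.

**Case 2: $a<1-\alpha$ and $c>\alpha$.** Write $x=(u,v)\in\mathbb R^2$. Let $\xi=(\sigma,\beta)$ be uniform on $\{-1,1\}\times\{0,2\}$, and put
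$$F(x,\xi)=\psi_2(u_+)+\beta\big[\psi_2(u_-)+\psi_p(v+1)\big]+\sigma(u+v).$$
Then $f(x)=\psi_2(u)+\psi_p(v+1)$ and $f^*=0$. Suppose, for a contradiction, that $\mathsf E[f(x_k)]=O(k^{-q})$. We will show that the BFGS matrix differs on the two sides of $u=0$ and thereby pushes $v_k$ upward.

*Step 1: preliminary bounds.* The supposition implies that $x_k\to(0,-1)$ in probability and that $\sup_k\mathsf E\|x_k\|<\infty$. For large $k$,
$$\|x_{k+1}\|\le(1-h_k\mu_k)\|x_k\|+Ch_k.$$
Hence $\mu_k\|x_k\|\le C$ and $\|s_k\|\le Ch_k$ on every path.

Write $r_k=(\ell_k,0)+d_k$ with $\ell_k=\psi_2'(u_k)$. Since $|\psi_p'|^{p/(p-1)}\le p\psi_p$, we have
$$\mathsf E\|d_k\|=O(\mu_k+k^{-q(p-1)/p})=o(k^{-\alpha}).$$
The inequality $a<1-\alpha$ gives both $t+a/2<\alpha$ and $t+3a/2<1$. Therefore
$$\mathsf E\|d_k\|=o(\theta_k\sqrt{h_k}),\qquad k\theta_kh_k^{3/2}\to\infty.\tag{15}$$

*Step 2: $u_k$ fluctuates on the scale $\sqrt{h_k}$.* For large $K$, put $h=h_K$ and define the window average
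$$\langle X_k\rangle=\frac{\sum_{K\le k<2K}h_k\mathsf E[X_k]}{\sum_{K\le k<2K}h_k}.$$
Let $\Psi$ be continuously differentiable with $|\Psi'|\le1$, and put
$$\mathcal R_k=\Psi(u_{k+1})-\Psi(u_k)-\Psi'(u_k)(u_{k+1}-u_k).$$
Telescope $\mathsf E[\Psi(u_k)]$ over the window. The boundary terms contribute $O(1)$, so (15) yields
$$\big\langle(M_k)_{11}\Psi'(u_k)\ell_k\big\rangle=\langle\mathcal R_k/h_k\rangle+o(\sqrt h).\tag{16}$$
Here $1\le(M_k)_{11}\le1+o(1)$. We make three choices of $\Psi$. Below, $A>0$ is fixed and $C$ does not depend on $A$.

First, let $\Psi'$ be odd, zero on $[0,A\sqrt h]$, equal to one beyond $2A\sqrt h$, and linear in between. Then $\mathcal R_k\le Ch^{3/2}/A$, and (16) gives
$$\big\langle|\ell_k|\mathbf 1\{|u_k|\ge2A\sqrt h\}\big\rangle\le(C/A+o(1))\sqrt h.\tag{17}$$
In particular, $\langle|\ell_k|\rangle=O(\sqrt h)$.

Second, let $\Psi'(u)$ be $u/(2A\sqrt h)$ truncated to $[-1,1]$. Then $\mathcal R_k\ge0$. For large $K$, we have $\mathcal R_k=(u_{k+1}-u_k)^2/(4A\sqrt h)$ whenever $|u_k|\le A\sqrt h$. The sign $\sigma_k$ ensures that $\mathsf E[(u_{k+1}-u_k)^2\mid\mathcal F_k]\ge h_k^2/2$. The left side of (16) is $O(\sqrt h)$, so
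$$\big\langle\mathbf 1\{|u_k|\le A\sqrt h\}\big\rangle\le CA\tag{18}$$
for large $K$. Taking $A$ small shows that $\langle|\ell_k|\rangle\ge c_0\sqrt h$.

Third, $\Psi(u)=u$ gives $\langle\ell_k\rangle=o(\sqrt h)$. Consequently,
$$\langle(\ell_k)_-\rangle\ge c_0\sqrt h.\tag{19}$$

*Step 3: the BFGS matrix.* Put $e=(1,1)/\sqrt2$ and $e_\perp=(1,-1)/\sqrt2$. Since $M_k\to\mathbf I$, Step 1 gives
$$s_k/h_k=-\sqrt2\,\sigma_ke+o_P(1).\tag{20}$$

Let $k$ be even with $s_k\neq0$, and let $m$ be a unit vector orthogonal to $s_k$. For $B\succ0$, the minimum of $\omega^TB\omega$ on the line $m+\mathbb Rs_k$ equals $1/(m^TB^{-1}m)$. Every point of this line has norm at least one. Hence (2) and (3) imply
$$\frac1{m^TZ_{k+1}m}\ge\frac1{m^TZ_km}+1.$$
By (20), $m=\pm e_\perp+o_P(1)$. Put $\kappa_k=\mathsf E[e_\perp^TZ_ke_\perp]$. Since $\|Z_k\|\le1$, Jensen's inequality gives, for even $k$,
$$\kappa_{k+2}\le\kappa_{k+1}\le\frac{\kappa_k}{1+\kappa_k}+o(1).$$
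Thus $\kappa_k\to0$. As $0\preceq Z_k\preceq\mathbf I$, it follows that
$$Z_k=(e^TZ_ke)\,ee^T+o_P(1).\tag{21}$$

For any $k\ge1$, let $j$ be the largest even integer below $k$. Put
$$I_k=\mathbf 1\{u_k<0,\ \beta_j=0\},\qquad\hat s=\frac{s_j}{\|s_j\|},\qquad\hat y=\frac{y_j+\rho\mu_js_j}{\|s_j\|}.$$
By (20), these vectors are defined with probability tending to one. Lemma 1 gives $Z_k\hat y=\rho\mu_k\hat s$.

By (18) and Step 1, outside an event whose averaged probability tends to zero, the numbers $u_j,u_{j+1},u_k$ all lie in $(0,1)$ or all lie in $(-1,0)$. There are then two possibilities.

- If $I_k=1$, then $F(\cdot,\xi_j)$ is linear on the half-plane $u<0$. Hence $\hat y=\mu_j\hat s$, and $e^TZ_ke=\rho+o_P(1)$.
- If $I_k=0$, then $F(\cdot,\xi_j)$ has curvature at least one in $u$ along the step. Hence $\hat s^T\hat y\ge\hat s_1^2=1/2+o_P(1)$. Since $\hat y$ is bounded and $Z_k\hat y\to0$, (21) gives $e^TZ_ke=o_P(1)$.

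Therefore $\langle\|Z_k-\rho I_kee^T\|\rangle\to0$. This matrix difference is bounded, so (17) with $A$ arbitrarily large yields
$$\big\langle\|Z_k-\rho I_kee^T\|\,|\ell_k|\big\rangle=o(\sqrt h).\tag{22}$$

*Step 4: the drift.* We have
$$\mathsf E[v_{k+1}-v_k]=-h_k\theta_k\mathsf E[(Z_k)_{21}\ell_k]+O(h_k\mathsf E\|d_k\|).$$
Since $|u_k-u_j|\le Ch$ and $\beta_j$ is independent of $u_j$,
$$-\mathsf E[I_k\ell_k]=\mathsf E[(\ell_k)_-\mathbf 1\{\beta_j=0\}]=\tfrac12\mathsf E[(\ell_k)_-]+O(h).$$
Sum over $K\le k<2K$ and use (15), (19) and (22). For large $K$, this gives
$$\mathsf E[v_{2K}-v_K]\ge c_0K\theta_Kh_K^{3/2}\to\infty,$$
which contradicts $\sup_k\mathsf E\|x_k\|<\infty$. ∎

## V. Concluding remarks

Under the assumptions of [1] on the problem, regularized stochastic BFGS attains the optimal exponent $1/2$. With a fixed regularization center and a weight of order $k^{-t}$, $0<t\le1/4$, the best exponent is exactly $(1+2t)/3$. With a moving center, the weight need not decay, and the expected error is $o(k^{-1/2})$ on every problem.

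Two questions remain. Theorem 4 does not cover weights that stay constant or grow, so the best exponent of the unmodified method in that range is open. Also, as in [1]–[3], our upper bounds use only spectral bounds on the matrices, and they do not quantify any gain over SA from an accurate curvature estimate.
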